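# Exact worst-case complexity of a generalized gradient projection method with a shrinking working set for minimax problems with inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized gradient projection algorithm of Ma, Zhang and Liu selects its working set with a tolerance of order $\rho_{k-1}^{1+\xi}$, where $\rho_k$ measures stationarity and $\xi>0$ is a parameter. We determine its worst-case complexity for every admissible choice of parameters. Under Lipschitz, boundedness and uniform linear independence assumptions, the worst-case number of iterations needed to reach $\rho_k<\delta$ is $\Theta(\delta^{-2-\xi})$. It is $\Theta(\delta^{-3/2-\xi})$ for convex problems whose level set lies within a fixed distance of the solutions, and $\Theta(\delta^{-1-\xi})$ for convex problems with quadratic growth. The lower bounds are attained by degenerate convex quadratic programs whose size does not depend on $\delta$. The last one is attained by a single strongly convex program from an open set of starting points. With slack exponent $p=1$, keeping the tolerance fixed strictly improves all three exponents.

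**MSC:** 90C30; 90C60; 65K05

**Keywords:** minimax optimization problems; generalized gradient projection method; working set; zigzagging; worst-case complexity

## 1 Introduction

We consider the minimax problem
$$\min\ F(x)=\max_{i\in I}f_i(x),\qquad \text{s.t. } f_j(x)\le 0,\quad j\in J, \tag{1}$$
where $I$ and $J$ are disjoint finite sets and all $f_j:R^n\to R$ are continuously differentiable. Generalized gradient projection methods descend from Rosen's method [1]; see [2, 3]. Their attraction is that a feasible descent direction is given by a formula, so no quadratic subproblem is solved.

Ma, Zhang and Liu [4] gave such a method for (1), called Algorithm A. Its distinguishing feature is a working set whose tolerance is computed from the stationarity measure of the previous iteration. Under linear independence and boundedness assumptions, they proved that all accumulation points are stationary, and that the whole sequence converges if one of them is isolated. We know of no upper or lower bound on the number of iterations of this algorithm.

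Two lines of earlier work bear on this question. The first is active set identification. The tolerances of Facchinei, Fischer and Kanzow [5], extended to minimax problems in [6], tend to zero more slowly than the distance to the solution, so active constraints eventually stay in the working set. For a recent identification result for a feasible direction method, see [7]. The tolerance of [4] can vanish faster than that distance, so this theory does not apply.

The second line is zigzagging. Wolfe [8] showed that a feasible direction method which ignores nearly active constraints can converge to a nonoptimal point. Sublinear convergence of convergent methods was established by Canon and Cullum [9] for the Frank–Wolfe method and by Pironneau and Polak [10] for one of Zoutendijk's procedures. Recent examples for another vertex-based method are in [11]. In contrast, projecting the gradient step onto the whole feasible polyhedron gives linear convergence on strongly convex quadratic programs [12]. The idea of cutting steps short by an ignored constraint goes back at least to [8], and we test sharpness by explicit worst-case examples in the manner of [13].

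The difficulty is that Algorithm A is protected against Wolfe's phenomenon. A matching lower bound needs an ignored constraint to cut the step down to the size of the tolerance again and again. This must persist while the tolerance tends to zero, wherever the backtracking search happens to stop, and although the constraint gradients are linearly independent. We construct a quadratic program in which it happens at every iteration after the first. Our results are as follows.

1. On the three problem classes defined in Section 2 (general, convex, and convex with quadratic growth), the worst-case complexity of Algorithm A is $\Theta(\delta^{\theta-2-\xi})$ with $\theta=0,\frac12,1$, respectively. This holds for all admissible parameters.
2. For $p=1$, the exact worst-case rate on the third class is $F(x^k)-F^*=\Theta(k^{-1/(1+\xi)})$. It is attained by one strongly convex quadratic program, from an open set of starting points.
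3. For $p=1$, the slowdown needs both the shrinking tolerance and degeneracy. A fixed tolerance lowers each complexity exponent by at least $\min\{1,\xi\}$. On the third class, a unique, strictly complementary solution gives Algorithm A the rate $O(k^{-1/\xi})$.

Section 2 recalls the algorithm, Section 3 proves the upper bounds, and Section 4 constructs the examples. Sections 5 and 6 summarize the results and their limits.

## 2 Description of algorithm

Let $X$ be the feasible set of (1) and $F^*=\inf_XF$. Define the slacks
$$\sigma_j=F-f_j\quad(j\in I),\qquad \sigma_j=-f_j\quad (j\in J).$$
At an iterate $x^k\in X$, write $g_j^k=\nabla f_j(x^k)$, $\sigma_j^k=\sigma_j(x^k)$ and $\Delta_k=F(x^k)-F^*$. The parameters are $\alpha,\beta\in(0,1)$, $\varepsilon>0$, $p\ge1$ and $\xi>0$. The working set is
$$W_k=\{j\in I\cup J:\sigma_j^k\le\tilde\varrho_k\},\qquad \tilde\varrho_0=\varepsilon,\qquad \tilde\varrho_k=\min\{\varepsilon,\varrho_{k-1}\}. \tag{2}$$

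Choose $l_k\in I$ with $\sigma^k_{l_k}=0$ and put $L_k=W_k\setminus\{l_k\}$. The matrix $N_k$ has columns $g_j^k-g^k_{l_k}$ for $j\in L_k\cap I$ and $g^k_j$ for $j\in L_k\cap J$. The diagonal matrix $D_k$ has entries $D^k_j=(\sigma_j^k)^p$, $j\in L_k$. With $E$ the identity matrix, set
$$Q_k=(N_k^TN_k+D_k)^{-1}N_k^T,\qquad P_k=E-N_kQ_k,$$
$$\mu^k=-Q_kg^k_{l_k},\qquad \mu^k_{l_k}=1-\sum_{i\in L_k\cap I}\mu_i^k,$$
$$\omega_k=\sum_{j\in L_k}\max\{-\mu_j^k,\mu^k_jD^k_j\},\qquad \bar\omega_k=\max\{-\mu^k_{l_k},0\},$$
$$\rho_k=\|P_kg^k_{l_k}\|^2+\omega_k+\bar\omega_k^2,\qquad \hat\rho_k=\frac{\rho_k}{1+\|\mu^k\|_1},\qquad \varrho_k=\rho_k^\xi\hat\rho_k .$$
The vector $\mu^k$ is indexed by $L_k$. For $j\in L_k\cap J$, let $v_j^k=-1$ if $\mu_j^k<0$ and $v_j^k=D_j^k$ otherwise. For $j\in L_k\cap I$, use the same rule and add $\bar\omega_k$. With $e=(1,\dots,1)^T$, the direction is
$$\hat d^k=-P_kg^k_{l_k}+Q_k^T(v^k-\hat\rho_ke). \tag{3}$$
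The direction in [4] is $\rho_k^\xi\hat d^k$. We put the scalar factor into the step size, which leaves the iterates unchanged.

**Algorithm A** ([4])

*Step 0.* Take $x^0\in X$ and $k=0$.

*Step 1.* Form $W_k$ by (2) and compute $\rho_k$. Stop if $\rho_k=0$.

*Step 2.* Compute $\hat d^k$ by (3).

*Step 3.* Let $s_k$ be the largest $s\in\{\rho_k^\xi,\beta\rho_k^\xi,\beta^2\rho_k^\xi,\dots\}$ such that
$$F(x^k+s\hat d^k)\le F(x^k)-\alpha s\hat\rho_k,\qquad x^k+s\hat d^k\in X. \tag{4}$$

*Step 4.* Put $x^{k+1}=x^k+s_k\hat d^k$, increase $k$ by one, and return to Step 1.

For comparison, **Algorithm A$_\varepsilon$** is the same method with $\tilde\varrho_k=\varepsilon$ for all $k$. Following the stopping test used in [4], we study
$$K(\delta)=\min\{k:\rho_k<\delta\},\qquad 0<\delta<1.$$

Let $X_0=\{x\in X:F(x)\le F(x^0)\}$ and fix $\Gamma\ge1$.

**Assumption B** We have $|I\cup J|\le\Gamma$ and $\Delta_0\le\Gamma$, and every $\nabla f_j$ is $\Gamma$-Lipschitz on $R^n$. At every point of $X_0$, we have $\|\nabla f_j\|\le\Gamma$ for all $j$, and $N^TN+D\succeq\Gamma^{-1}E$ for every choice of the active index $l$ and of the index set $L\not\ni l$.

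**Remark 1** Suppose that the gradients are Lipschitz, $X_0$ is compact, and the linear independence assumption A1 of [4] holds. Then Assumption B holds for some $\Gamma$. Indeed, a null vector of $N^TN+D$ would be supported on the indices with zero slack, whose columns are independent by that assumption. Compactness makes the bound uniform.

We use three classes of problems with starting points. In the last two, all $f_j$ are convex and the solution set $X^*$ is nonempty.

- $\mathcal P_0(\Gamma)$: Assumption B holds.
- $\mathcal P_{1/2}(\Gamma)$: Assumption B holds and $\operatorname{dist}(x,X^*)\le\Gamma$ on $X_0$.
- $\mathcal P_1(\Gamma)$: Assumption B holds and $\operatorname{dist}(x,X^*)^2\le\Gamma(F(x)-F^*)$ on $X_0$.

We omit the index $k$ when no confusion can arise. The next lemma is Lemma 2(i) and formula (20) of [4]. It does not depend on the tolerance.

**Lemma 1** *Whenever $N^TN+D$ is invertible,*
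$$g_l^T\hat d\le-\bar\omega-\hat\rho,\qquad N^T\hat d=v-\hat\rho e+D\big[\mu-(N^TN+D)^{-1}(v-\hat\rho e)\big].$$

*Proof* The identity follows from $N^TP=DQ$ and $N^TQ^T=E-D(N^TN+D)^{-1}$. Moreover, $g_l^TPg_l=\|Pg_l\|^2+\mu^TD\mu$ and $\mu^Tv=\omega+\bar\omega+\bar\omega^2$. Hence $g_l^T\hat d\le-\rho-\bar\omega+\hat\rho\|\mu\|_1=-\bar\omega-\hat\rho$. □

## 3 Complexity analysis

In this section, $C$ and the constants implied by $\lesssim$ and $\gtrsim$ depend only on $\Gamma$ and the parameters. Put $\bar\xi=\max\{1,\xi\}$.

**Lemma 2** *The following statements hold for both algorithms.*

(i) *On $\mathcal P_0(\Gamma)$, $\ \Delta_k-\Delta_{k+1}\gtrsim\rho_k\min\{\rho_k^{\bar\xi},\tilde\varrho_k\}$.*

(ii) *On $\mathcal P_\theta(\Gamma)$ with $\theta\in\{\frac12,1\}$, $\ \Delta_k\lesssim\rho_k^\theta+\tilde\varrho_k$. If also $p=1$, then $\Delta_k\lesssim\rho_k^\theta$.*

*Proof* (i) Working indices satisfy $D_j\le\varepsilon^{p-1}\sigma_j\le\varepsilon^p$. So $\mu$, $v$, $\rho$ and $\hat d$ are bounded, and $\hat\rho\gtrsim\rho$. Lemma 1 gives $g_j^T\hat d\le-\hat\rho+C\sigma_j$ for all $j\in W_k$. Therefore
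$$f_j(x+s\hat d)-f_j(x)\le-s\hat\rho+Cs\sigma_j+Cs^2\|\hat d\|^2,\qquad j\in W_k. \tag{5}$$
For (4), it suffices that $f_j(x+s\hat d)-f_j(x)\le\sigma_j-\alpha s\hat\rho$ for every $j$. By (5), this holds for $j\in W_k$ when $s\le\rho/C$. For $j\notin W_k$ we have $\sigma_j>\tilde\varrho_k$, so it holds when $s\le\tilde\varrho_k/C$. Thus $s_k\gtrsim\min\{\rho^\xi,\rho,\tilde\varrho_k\}$, and (4) proves the claim.

(ii) We have $Pg_l=\sum_{j\in W_k}\mu_jg_j$. The negative parts of these multipliers sum to at most $\omega+\bar\omega\lesssim\sqrt\rho$. With $\mu_j^+=\max\{\mu_j,0\}$, it follows that $\|\sum_{W_k}\mu_j^+g_j\|\lesssim\sqrt\rho$.

Let $x^*$ be a solution nearest to $x$. By convexity, $g_j^T(x-x^*)$ is at least $\Delta_k-\sigma_j$ for $j\in I$, and at least $-\sigma_j$ for $j\in J$. Since $\sum_{W_k\cap I}\mu_j^+\ge1$, we obtain
$$\Delta_k\le C\sqrt\rho\,\|x-x^*\|+\sum_{j\in W_k}\mu_j^+\sigma_j .$$
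The last sum is at most $C\tilde\varrho_k$, and it is at most $\omega\le\rho$ when $p=1$. Now insert $\|x-x^*\|\le\Gamma$ or $\|x-x^*\|\le\sqrt{\Gamma\Delta_k}$. □

**Theorem 1** *Let the problem belong to $\mathcal P_\theta(\Gamma)$, where $\theta\in\{0,\frac12,1\}$.*

(i) *Algorithm A satisfies $K(\delta)\lesssim\delta^{\theta-2-\xi}$. If $\theta=p=1$, then also $\Delta_k\lesssim k^{-1/(1+\xi)}$.*

(ii) *If $\theta=0$ or $p=1$, Algorithm A$_\varepsilon$ satisfies $K(\delta)\lesssim\delta^{\theta-1-\bar\xi}$. If $\theta=p=1$, then also $\Delta_k\lesssim k^{-1/\bar\xi}$.*

*Proof* (i) For $k\ge1$, the tolerance $\tilde\varrho_k$ lies between two positive constant multiples of $\rho_{k-1}^{1+\xi}$. With $\rho_{-1}:=\rho_0$, Lemma 2(i) gives
$$\Delta_k-\Delta_{k+1}\gtrsim\rho_k\min\{\rho_{k-1},\rho_k\}^{1+\xi}. \tag{6}$$
So every iteration $k<K(\delta)$ reduces $F$ by $\gtrsim\delta^{2+\xi}$. This settles $\theta=0$. For $\theta>0$, it shows that at most $C\delta^{\theta-2-\xi}$ of these iterations have $\Delta_k\le\delta^\theta$.

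Let $\theta>0$, $1\le k\le K(\delta)-2$ and $\Delta_{k+1}>t$. Apply Lemma 2(ii) at $k$ and at $k+1$. Either $\rho_k,\rho_{k+1}\gtrsim t^{1/\theta}$, or $\max\{\rho_{k-1},\rho_k\}\gtrsim t^{1/(1+\xi)}$. By (6), one of the iterations $k-1,k,k+1$ reduces $F$ by
$$\gtrsim\min\{t^{(2+\xi)/\theta},\ t^{1/(1+\xi)}\delta^{1+\xi}\}.$$
Hence the number of $k<K(\delta)$ with $\Delta_k\in(t,2t]$ is
$$\lesssim 1+t^{1-(2+\xi)/\theta}+t^{\xi/(1+\xi)}\delta^{-1-\xi}.$$
Summing over $t=2^i\delta^\theta\le\Gamma$, $i\ge0$, proves the bound on $K(\delta)$.

If $\theta=p=1$, then $\rho_{k-1},\rho_k\gtrsim\Delta_k$, so (6) yields $\Delta_k-\Delta_{k+1}\gtrsim\Delta_k^{2+\xi}$. Consequently $\Delta_{k+1}^{-1-\xi}-\Delta_k^{-1-\xi}\gtrsim1$ as long as $\Delta_{k+1}>0$, which gives the rate.

(ii) Now $\Delta_k-\Delta_{k+1}\gtrsim\rho_k^{1+\bar\xi}$, which settles $\theta=0$. For $\theta>0$ and $p=1$ we also have $\rho_k\gtrsim\Delta_k^{1/\theta}$. The same dyadic count and the same recursion give the remaining claims. □

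A better rate holds at a nondegenerate solution.

**Theorem 2** *Let $p=1$ and let the problem belong to $\mathcal P_1(\Gamma)$. Suppose that the solution $x^*$ is unique and that its multipliers are positive for all indices in $Z=\{j:\sigma_j(x^*)=0\}$. Then Algorithm A satisfies $\Delta_k=O(k^{-1/\xi})$, with a constant depending on the problem and the starting point.*

*Proof* In this proof the constants may depend on the problem. We may assume that the sequence is infinite. Then $x^k\to x^*$ by Theorem 1. By Assumption B, the multiplier vector $\lambda^*$ at $x^*$ is unique.

Consider a subsequence on which $W_k$ and $l_k$ are constant. If $W_k\supseteq Z$, the limiting matrices satisfy $N\lambda^*_L=-\nabla f_l(x^*)$ and $D\lambda_L^*=0$. So $\mu^k\to\lambda^*_L$ and $\rho_k\to0$. If $W_k\not\supseteq Z$, then $\rho_k$ has a positive limit, since otherwise the limiting multipliers would form a second multiplier vector at $x^*$. For large $k$ there are thus three cases.

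*Case 1: $W_k\not\supseteq Z$.* Here $\rho_k\gtrsim1$, so (6) and Lemma 2(ii) give $\Delta_k-\Delta_{k+1}\gtrsim\Delta_k^{1+\xi}$.

*Case 2: $W_k=Z$.* All multipliers are positive and bounded away from zero. So $\bar\omega=0$, $v_j=D_j\lesssim\rho$ and $\|\hat d\|^2\lesssim\rho$. The nonworking slacks are also bounded away from zero. By (5), every $s$ below a fixed constant satisfies (4). Hence $s_k\gtrsim\rho_k^\xi$, and again $\Delta_k-\Delta_{k+1}\gtrsim\Delta_k^{1+\xi}$.

*Case 3: $W_k\supsetneq Z$.* Here $\rho_k$ is small, so $W_{k+1}\subseteq Z$ and iteration $k+1$ falls under Case 1 or 2.

So $\Delta_k^{-\xi}$ increases by at least a fixed amount in every two iterations. □

## 4 Worst-case examples

### 4.1 The construction

Fix any admissible parameters, and put
$$c=\frac\beta{20},\quad h=\frac c{40},\quad \ell=\frac{\beta h}4,\quad m=\Big\lceil\frac1\ell\Big\rceil+4,\quad \eta=\frac\ell m,\quad\kappa=\frac\eta4 .$$
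Thus $m\eta=\ell<h/4$ and $\eta<\ell/1000$. A large constant $\Lambda$ and a small constant $\bar\gamma\in(0,1)$ will be chosen later. Set $\Omega=\bar\gamma^{-1-2\xi}$.

Let $\psi(z)$ be any convex function with a 1-Lipschitz gradient. The variables are $x=(z,\zeta,r,u,y)$, where $\zeta,r\in R$ and $u,y\in R^m$, with indices taken modulo $m$. Define
$$a_i=\Lambda y_i-\frac{u_{i+1}}h+\kappa u_{i+2},\qquad b_i=a_i+u_i,$$
$$H=\frac12\sum_{i=0}^{m-1}\Big[(a_i-a_{i+1})^2+c(a_i-2r)^2+(u_i-10cr)^2\Big]+(1+\xi)r^2 .$$
The quadratic form $H$ is positive definite in $(r,u,y)$. Our problem is
$$\min\ F=\psi(z)+\frac\Omega2\zeta^2+H,\qquad\text{s.t. } a_i\ge0,\ \ b_i\ge0\ \ (0\le i<m),\quad r\ge0,\quad \zeta+\frac\varepsilon2\ge0. \tag{7}$$
This is (1) with $|I|=1$, the functions $f_j$, $j\in J$, being the negatives of the displayed slacks. All $2m+2$ constraint gradients are linearly independent.

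Write
$$\gamma_k=\|\nabla\psi(z^k)\|,\qquad\tau_k=\gamma_k^{2+2\xi},\qquad q_k=\tilde\varrho_k/\tau_k .$$
We call $x^0$ *admissible* if $\bar\gamma/2<\gamma_0<2\bar\gamma$, $\ -\tau_0<\Omega\zeta^0<0$, and $(a,u,r)/\tau_0$ is at maximum-norm distance less than $\eta/2$ from the point
$$a_0=c/2,\qquad a_i=1+h\ \ (i\ne0),\qquad u_i=10c\ \ (\text{all } i),\qquad r=1. \tag{8}$$
These points form an open set, and they are feasible when $\bar\gamma$ is small.

The mechanism is a wave that travels around the ring of pairs $(a_i,b_i)$. The tolerance stays close to $\tau_k$, and $r$ follows the tolerance. At the front of the wave, the algorithm raises $b_i$ while holding $a_i$. This lowers the ignored slack $a_{i-1}$ at the high speed $1/h$, and that constraint cuts the step. Pair $i-1$ then becomes the front. The pairs behind it rise slowly and leave the working set before the front returns. The variable $\zeta$ serves only to make the first step short.

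Two conventions apply in Sections 4.1 and 4.2.

- The letters $a_i,b_i,u_i,r$ now denote values at $x^k$ **divided by $\tau_k$**. A superscript $+$ denotes the value at $x^{k+1}$ divided by $\tau_{k+1}$. Dots denote rates of change of the unscaled quantities along a direction. We put $w_i=u_i-10c$.
- Constants in $O(\cdot)$ depend only on the parameters and $\Lambda$. A quantity is $o(1)$ if it can be made arbitrarily small, uniformly in $\psi$ and in the iterate, by taking first $\Lambda$ large and then $\bar\gamma$ small. Only finitely many such requirements occur.

**Definition 1** An iteration $k\ge1$ is *trapped* if
$$0<\gamma_k<2\bar\gamma,\qquad|\Omega\zeta^k|\le\bar\gamma^{1/2}\gamma_k,\qquad|q_k-1|\le\kappa\ell/2,\qquad|r-1|\le\eta, \tag{9}$$
and the following conditions hold after a cyclic renumbering of the pairs.

(T1) $\underline a_i\le a_i\le1+3h+i\eta$ for $0\le i<m$, where $\underline a_i=\min\{(i-1)\ell,1-2\eta\}$.

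(T2) $a_0\le1-19c$ and $a_{m-1}\ge1+\kappa\ell$.

(T3) For $1\le i<m$: $\ a_i\ge1-5c-i\eta$ or $a_{i-1}\le1-c+i\eta$.

(T4) $|w_0|\le3h+\ell$, and $-3h-i\eta\le w_i\le6h+i\eta$ for $1\le i<m$.

(T5) For $1\le i<m$: $\ w_i\le3h+i\eta$ or $b_i\le1-c+i\eta$.

Problem (7) is invariant under cyclic renumbering. At a trapped iteration, $0\le a_i\le1+4h$ and $|w_i|\le6h+\ell$ for all $i$. Regard $H$ as a function of $(a,u,r)$. Its derivatives with respect to $a_i$ and $u_i$, divided by $\tau_k$, are
$$\phi_i=2a_i-a_{i-1}-a_{i+1}+c(a_i-2r),\qquad\chi_i=u_i-10cr .$$
They satisfy $|\phi_i|\le3$ and $|\chi_i-w_i|\le\eta/2$.

Let $\mathcal A=\{i:a_i\le q_k\}$ and $\mathcal B=\{i:b_i\le q_k\}$ index the working constraints of the ring. Let $\mu_i^a$ and $\mu_i^b$ be their multipliers divided by $\tau_k$. Put $A_i=1$ if $i\in\mathcal A$ and $\mu_i^a<0$, and $A_i=0$ otherwise. Define $B_i$ from $\mathcal B$ and $\mu_i^b$ in the same way.

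### 4.2 The iterates remain trapped

**Lemma 3** *Let iteration $k$ be trapped, and put $\hat s=s_k/\tau_k$.*

(i) *$\mathcal B\subseteq\mathcal A$, $\ 0\in\mathcal B$ and $m-1\notin\mathcal A$. If $i\in\mathcal B\setminus\{0\}$, then $i-1\in\mathcal A$.*

(ii) *$A_0=0$ and $B_0=1$. Moreover, $|\mu_i^a-\phi_i|\le7h$ for $i\in\mathcal A\setminus\{0\}$, and $|\mu_i^b-w_i|\le2\eta$ for $i\in\mathcal B\setminus\{0\}$.*

(iii) *$2\ell\le\hat s\le2h$ and $a_{m-1}^+\le1-19c$. If $m-2\notin\mathcal A$, then $a^+_{m-2}\ge1+\kappa\ell$. Each of the following numbers has absolute value at most $\eta$:*
$$a_i^+-a_i-\hat sA_i\quad(i\ne m-1),\qquad w_i^+-w_i\quad(i\notin\mathcal B),$$
$$w_i^+-w_i-\hat s(B_i-A_i)\quad\text{and}\quad b_i^+-b_i-\hat sB_i\quad(i\in\mathcal B).$$

(iv) *The conditions (9) hold at iteration $k+1$.*

*Proof* (i) All $u_i$ are positive, so $\mathcal B\subseteq\mathcal A$. By (T2), $b_0\le1-9c+7h<q<a_{m-1}$. If $i\in\mathcal B\setminus\{0\}$, then $a_i=b_i-u_i<1-9c$. The second alternative of (T3) must therefore hold, and it gives $a_{i-1}<q$.

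(ii) The constraint on $\zeta$ has slack $\varepsilon/2+o(1)$, while $\tilde\varrho_k=o(1)$, so it is not working. Hence
$$\hat d_z=-\nabla\psi(z),\qquad\hat d_\zeta=-\Omega\zeta .$$
The quantities $D$, $\nabla H$ and $\mu$ are $O(\tau)$, and $\tau/\gamma^2=\gamma^{2\xi}=o(1)$. Together with (9), this gives
$$\rho=\gamma^2(1+o(1)),\qquad\hat\rho=\gamma^2(1+o(1)),\qquad\varrho=\tau(1+o(1)). \tag{10}$$

The gradient of the constraint on $r$ is orthogonal to the other constraint gradients, so it forms a separate block. Let the rows of $G$ be the gradients of the working ring slacks with respect to $(u,y)$, and put $G^\dagger=G^T(GG^T)^{-1}$. Since $D=O(\tau)$, the scaled ring multipliers are $(G^\dagger)^T\nabla_{(u,y)}H/\tau+O(\tau)$. By (3), the $(u,y)$ part of $\hat d$ is $G^\dagger(A,B)+O(\gamma^2)$.

For arbitrary numbers $A_i,B_i\in[0,1]$, the vector $G^\dagger(A,B)$ is the least-norm solution $(\dot u,\dot y)$ of
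$$\dot a_i=A_i\quad(i\in\mathcal A),\qquad\dot u_i=B_i-A_i\quad(i\in\mathcal B). \tag{11}$$
Minimality forces $\dot y_i=0$ for $i\notin\mathcal A$. System (11) also has a solution with $\dot u_i=0$ for all $i\notin\mathcal B$ and with $\|\dot y\|$ at most a constant, depending only on $\beta$, times $1/\Lambda$. Comparing norms, we see that the least-norm solution satisfies
$$\dot u_i=o(1)\quad(i\notin\mathcal B),\qquad\dot a_i=-\dot u_{i+1}/h+\kappa\dot u_{i+2}\quad(i\notin\mathcal A). \tag{12}$$

The derivative of $H/\tau_k$ along this solution is $\sum_i(\phi_i\dot a_i+\chi_i\dot u_i)$. Take unit vectors for $(A,B)$ and use (i). With square brackets denoting indicators, we get
$$\mu_i^b=\chi_i-[i=0]\,\phi_{m-1}/h+[i-2\notin\mathcal A]\,\kappa\phi_{i-2}+o(1),\qquad i\in\mathcal B,$$
$$\mu_i^a=\phi_i-[i\in\mathcal B]\,\mu_i^b+o(1),\qquad i\in\mathcal A.$$
These formulas give the estimates for $i\ne0$. Also,
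$$\phi_{m-1}\ge2-(1+4h)-(1-19c)-2c\ge16c=640h .$$
Hence $\mu_0^b<-600$ and $\mu_0^a>0$.

(iii) The direction $\hat d$ satisfies (11) and (12) up to $o(1)$, and $\dot u_0=1+o(1)$. By (i),
$$|\dot a_{m-1}+1/h|\le2\kappa,\qquad|\dot a_i|\le2\kappa\quad(i\notin\mathcal A,\ i\ne m-1). \tag{13}$$
If $m-2\notin\mathcal A$, then $\dot a_{m-2}=\kappa+o(1)$.

By (13), the slack $a_{m-1}$ reaches zero at a step $s_{\max}\in[h\tau/2,2h\tau]$. No other constraint is violated earlier, for the following reasons.

- By Lemma 1, every working slack has rate at least $\hat\rho-O(\tau)>0$.
- The slack $b_{m-1}$ stays above $a_{m-1}$, because $u_{m-1}$ stays positive.
- The variable $\zeta$ is multiplied by $1-\Omega s$, and $\Omega\tau=O(\bar\gamma)$.
- Every remaining slack exceeds $q\tau$ and has rate at most 2 in absolute value.

For $s\le s_{\max}$, Lemma 1 and (10) give
$$F(x+s\hat d)-F(x)\le-s\hat\rho+\tfrac12s^2\big(\gamma^2+\Omega\gamma^2+O(1)\big)=-s\hat\rho\,(1-o(1)).$$
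Thus (4) holds exactly when $s\le s_{\max}$. The first trial step $\rho^\xi$ exceeds $s_{\max}$, so $\beta s_{\max}<s_k\le s_{\max}$. This gives $2\ell\le\hat s\le2h$.

A gradient step of size at most one on $\psi$ does not increase the gradient norm, by cocoercivity. Together with the Lipschitz condition, this yields
$$(1-s_k)\gamma_k\le\gamma_{k+1}\le\gamma_k, \tag{14}$$
so $1\le\tau_k/\tau_{k+1}=1+O(\tau)$. Therefore
$$a_{m-1}^+\le(1-\beta)(1+4h)+o(1)\le1-19c .$$
If $m-2\notin\mathcal A$, then $a^+_{m-2}\ge q+2\kappa\ell-o(1)\ge1+\kappa\ell$. The other estimates follow from (11)–(13), since $4h\kappa<\eta$.

(iv) The first condition in (9) follows from (14), and the third from (10) and (14). For the second, $\Omega\ge1$ gives
$$|\Omega\zeta^{k+1}|\le(1-s_k)|\Omega\zeta^k|\le\bar\gamma^{1/2}\gamma_{k+1}.$$
For the last, note that $a_i-2r\le-\frac12$ and $|\chi_i|\le7h$. Hence the derivative of $H$ with respect to $r$, divided by $\tau$, is
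$$(2+2\xi)r-\sum_i\big[2c(a_i-2r)+10c\chi_i\big]\ge(2+2\xi)r .$$
If the constraint on $r$ is working, its multiplier is therefore positive, and its rate is positive and $o(1)$. So $r\le r^+\le q+o(1)\le1+\eta$. If it is not working, then $r>q$ and this variable takes a plain gradient step. By (14) and Bernoulli's inequality,
$$1-\eta\le q-o(1)\le r^+\le r\,\frac{1-(2+2\xi)s_k}{(1-s_k)^{2+2\xi}}\le r.\qquad\square$$

**Lemma 4** *If iteration $k$ is trapped, so is iteration $k+1$.*

*Proof* Condition (9) holds by Lemma 3(iv). We give pair $i$ the new number $i+1$ modulo $m$ and check (T1)–(T5). All subscripts below are the old ones.

For $i\in\mathcal A$ we have $c(a_i-2r)\le-c+\eta$. Since $c=40h$, Lemma 3(ii) shows that
$$i\in\mathcal A\setminus\{0\}\ \text{ and }\ 2a_i-a_{i-1}-a_{i+1}\le h\quad\Longrightarrow\quad A_i=1. \tag{15}$$

**A. Condition (T1).** For pair $m-1$, it follows from $0\le a_{m-1}^+\le1-19c$. Let $i\le m-2$. If $i\in\mathcal A$, then $a_i^+\le q+2h+\eta\le1+3h$. Otherwise $a_i^+\le a_i+\eta$. This proves the upper bound.

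The lower bound $a_i^+\ge\underline a_{i+1}$ holds for $i=0$ by feasibility. It also holds whenever $a_i\ge\underline a_{i+1}+\eta$. In the remaining case, $i\ge1$ and $a_i<\underline a_{i+1}+\eta\le1-\eta$, so $i\in\mathcal A$. By (T1), $a_{i+1}\ge\underline a_{i+1}$ and $a_{i-1}\ge\underline a_{i+1}-2\ell$. The second difference in (15) is then at most $2\eta+2\ell\le h$. Thus $A_i=1$ and
$$a_i^+\ge\underline a_i+2\ell-\eta\ge\underline a_{i+1}.$$

**B. Condition (T2).** By Lemma 3(iii), it remains to show $a_{m-2}^+\ge1+\kappa\ell$ when $m-2\in\mathcal A$. Since $(m-4)\ell\ge1$, condition (T1) gives $a_{m-3},a_{m-2},a_{m-1}\ge1-2\eta$. The second difference at $m-2$ is at most $6\eta$. So $A_{m-2}=1$ by (15), and
$$a^+_{m-2}\ge1-3\eta+2\ell\ge1+\kappa\ell .$$

**C. Condition (T3).** For $0\le i\le m-2$ we need
$$a_i^+\ge1-5c-(i+1)\eta\qquad\text{or}\qquad a_{i-1}^+\le1-c+(i+1)\eta .$$
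For $i=0$, the second inequality holds by Lemma 3(iii). Let $i\ge1$. If the first alternative of (T3) held, it persists. If the second held and $A_{i-1}=0$, it also persists.

So we may assume that $A_{i-1}=1$ and $a_{i-1}^+>1-c$. Then $i-1\ne0$, $\ \phi_{i-1}<7h$ and $a_{i-1}>1-c-3h$. Consequently,
$$\begin{aligned}a_i&=2a_{i-1}-a_{i-2}+c(a_{i-1}-2r)-\phi_{i-1}\\&>2(1-c-3h)-(1+4h)-2c-7h=1-4c-17h>1-5c .\end{aligned}$$
Hence the first inequality holds.

**D. Conditions (T4) and (T5).** There are three cases.

*D1. Pair $0$.* Here $|w_0^+-w_0-\hat s|\le\eta$. Since $|w_0|\le3h+\ell$ and $2\ell\le\hat s\le2h$, we get $-3h-\eta\le w_0^+\le6h+\eta$. Also, $b_0^+\le1-9c+9h+\eta\le1-c$.

*D2. Pairs $1\le i\le m-2$.* We always have $|w_i^+-w_i|\le2h+\eta$. If $w_i<-2\eta$, then $i\notin\mathcal B$ or $B_i=1$, so $w_i^+\ge w_i-\eta$. If $w_i>2\eta$, then $B_i=0$, so $w_i^+\le w_i+\eta$. Hence
$$\min\{w_i-\eta,-3h\}\le w_i^+\le\max\{w_i+\eta,3h\}.$$
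This preserves (T4) and the first alternative of (T5). If that alternative failed, then $w_i>3h$ and $b_i\le1-c+i\eta<q$. So $i\in\mathcal B$, $B_i=0$ and $b_i^+\le b_i+\eta$, and the second alternative persists.

*D3. Pair $m-1$.* Since $b_{m-1}>1$, conditions (T4) and (T5) give $|w_{m-1}|\le3h+(m-1)\eta$. As $m-1\notin\mathcal B$, we get $|w^+_{m-1}|\le3h+m\eta=3h+\ell$. □

**Lemma 5** *If $x^0$ is admissible, then $0<s_0\le\tau_0$ and iteration 1 is trapped.*

*Proof* At $k=0$ the tolerance is $\varepsilon$, so all constraints are working. The components of $\nabla F$ other than $\nabla\psi$ are $O(\tau_0)$. Hence (10) holds, $\hat d_z=-\nabla\psi(z^0)$, $\ \hat d=O(1)$ and $\nabla F^T\hat d=O(\bar\gamma^2)$.

The constraint on $\zeta$ forms a separate block, with $D_\zeta=(\zeta^0+\varepsilon/2)^p$. Its multiplier $\Omega\zeta^0/(1+D_\zeta)$ is negative, so
$$\hat d_\zeta=\frac{1+\hat\rho_0-D_\zeta\Omega\zeta^0}{1+D_\zeta}\ge\frac1{1+\varepsilon^p}.$$
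The point $x^0$ is strictly feasible, so Lemma 1 shows that the line search returns some $s_0>0$. By convexity,
$$0\ge F(x^1)-F(x^0)\ge s_0\nabla F^T\hat d+\tfrac12\Omega s_0^2\hat d_\zeta^2 .$$
Thus $\Omega s_0=O(\bar\gamma^2)$, that is, $s_0=O(\bar\gamma\tau_0)$.

It follows that (14) holds, $|\Omega\zeta^1|=O(\bar\gamma^2)\le\bar\gamma^{1/2}\gamma_1$ and $q_1=1+o(1)$. The scaled vector $(a,u,r)$ changes by $o(1)$, so it stays within $\eta$ of the point (8). Every such vector satisfies $|r-1|\le\eta$ and (T1)–(T5), with the first alternatives in (T3) and (T5). □

We now fix $\Lambda$ and $\bar\gamma$ so that Lemmas 3–5 hold. We also take $\bar\gamma$ so small that $(2+2\xi)(2\bar\gamma)^{2+2\xi}\le\frac12$ and that (10) implies $\rho\le1$.

**Theorem 3** *For all admissible parameters there are $\Lambda$ and $\bar\gamma$ with the following property. Let $\psi$ be convex with a 1-Lipschitz gradient, and let $x^0$ be admissible. Then Algorithm A applied to (7) never stops, and for all $k\ge0$,*
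$$z^{k+1}=z^k-s_k\nabla\psi(z^k),\qquad0<s_k\le\|\nabla\psi(z^k)\|^{2+2\xi},\qquad\|\nabla\psi(z^k)\|^2\le\rho_k\le1 .$$
*For every $k\ge1$, at least one constraint $a_i\ge0$ is missing from $W_k$.*

*Proof* By Lemmas 4 and 5, all iterations $k\ge1$ are trapped. No constraint involves $z$, so the $z$ part of $P_k\nabla F(x^k)$ is $\nabla\psi(z^k)\ne0$. The remaining claims follow from Lemmas 3 and 5. □

### 4.3 Sharpness of the bounds

The lower bounds now follow from suitable choices of $\psi$.

**Theorem 4** *For all $\alpha,\beta\in(0,1)$, $\varepsilon>0$, $p\ge1$ and $\xi>0$, there are $\Gamma$ and $c_0>0$ such that Algorithm A has the following properties.*

(i) *There is a strongly convex quadratic program with linearly independent constraint gradients, and a nonempty open set of starting points, for which the problem belongs to $\mathcal P_1(\Gamma)$ and*
$$\min\big\{\rho_k,\ F(x^k)-F^*,\ \|x^k-x^*\|^2\big\}\ge c_0\,k^{-1/(1+\xi)}\qquad\text{for all }k\ge1 .$$
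*No working set $W_k$ with $k\ge1$ contains all constraints active at the solution $x^*$.*

(ii) *For each $\theta\in\{0,\frac12,1\}$ and all small $\delta>0$, the class $\mathcal P_\theta(\Gamma)$ contains a convex quadratic program in at most $2m+4$ variables with*
$$K(\delta)\ge c_0\,\delta^{\theta-2-\xi}.$$

*Proof* (i) Take $\psi(z)=z^2/2$ on $R$. Then (7) is strongly convex, $x^*=0$, $F^*=0$, and all ring constraints are active at $x^*$. The admissible set is nonempty, open and bounded. Since the constraint gradients are linearly independent, the problem lies in $\mathcal P_1(\Gamma)$ for a single $\Gamma$.

By Theorem 3, $|z^{k+1}|\ge(1-\tau_k)|z^k|$. Hence $\tau_{k+1}\ge\tau_k(1-(2+2\xi)\tau_k)$, and so $\tau_{k+1}^{-1}\le\tau_k^{-1}+4+4\xi$. Therefore
$$|z^k|^2\ge\big(\tau_0^{-1}+(4+4\xi)k\big)^{-1/(1+\xi)}.$$
Each of the three quantities in (i) is at least $|z^k|^2/2$. The statement about $W_k$ follows from Theorem 3.

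(ii) The case $\theta=1$ follows from (i). For $\theta\in\{0,\frac12\}$, take
$$\nu=\delta^{1-\theta},\qquad\psi(z)=\tfrac12z_1^2+\tfrac12\nu z_2^2,\qquad z^0=(\bar\gamma,\ 2\sqrt\delta/\nu).$$
Then $\gamma_0^2=\bar\gamma^2+4\delta$, so for small $\delta$ the point $z^0$ extends to an admissible $x^0$.

The Hessian of $F$ is bounded independently of $\delta$. So is $\Delta_0$, because $\nu(z_2^0)^2/2=2\delta^\theta$. Also, $\|\nabla F\|^2\le2\|\nabla^2F\|F$, and the constraints do not depend on $\delta$. Thus Assumption B holds with a single $\Gamma$.

For $\theta=\frac12$ we have $z_2^0=2$, and we add the two constraints $\pm z_2\le3+\varepsilon$. All trial steps are at most $\rho_k^\xi\le1$, so $z_2\in[0,2]$ at every trial point. The new constraints are therefore never working or violated, and the iterates do not change. Their gradients are orthogonal to the other constraint gradients. At every feasible point one of their slacks exceeds 1, so their block of $N^TN+D$ has smallest eigenvalue at least $1/3$. The set $X_0$ is now bounded uniformly in $\delta$. So the problem lies in $\mathcal P_{1/2}(\Gamma)$ for a single $\Gamma$.

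In both cases put $S_k=\sum_{j<k}s_j$. Theorem 3 gives
$$0\le z_1^k\le\exp(-S_k),\qquad2\sqrt\delta\,(1-\nu S_k)\le\nu z_2^k\le2\sqrt\delta .$$
Since $\rho_k\ge(\nu z_2^k)^2$, we must have $S_{K(\delta)}>1/(2\nu)$.

The steps taken while $S_k<1/(4\nu)$ sum to at most $1/(4\nu)+1$. At every later iteration, $z_1^k\le\exp(-1/(4\nu))\le\sqrt\delta$, provided that $\delta$ is small. There $\gamma_k^2\le5\delta$, so $s_k\le(5\delta)^{1+\xi}$. Hence
$$K(\delta)\ge\Big(\frac1{4\nu}-1\Big)(5\delta)^{-1-\xi}\ge c_0\,\delta^{\theta-2-\xi}.\qquad\square$$

## 5 Conclusions

Theorems 1 and 4 determine the worst-case order of Algorithm A on all three classes. Table 1 compares it with the fixed-tolerance method.

**Table 1** Worst-case bounds for fixed parameters and fixed, sufficiently large $\Gamma$

| Class and quantity | Algorithm A | Algorithm A$_\varepsilon$ |
|---|---|---|
| $\mathcal P_0$, $K(\delta)$ | $\Theta(\delta^{-2-\xi})$ | $O(\delta^{-1-\max\{1,\xi\}})$ |
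| $\mathcal P_{1/2}$, $K(\delta)$ | $\Theta(\delta^{-3/2-\xi})$ | $O(\delta^{-1/2-\max\{1,\xi\}})$ if $p=1$ |
| $\mathcal P_1$, $K(\delta)$ | $\Theta(\delta^{-1-\xi})$ | $O(\delta^{-\max\{1,\xi\}})$ if $p=1$ |
| $\mathcal P_1$, $F(x^k)-F^*$, for $p=1$ | $\Theta(k^{-1/(1+\xi)})$ | $O(k^{-1/\max\{1,\xi\}})$ |

The experiments in [4] use $p=1$ and $\xi=0.2$. For these values, the objective error of Algorithm A on the program of Theorem 4(i) is $\Theta(k^{-5/6})$. From the same starting points, Algorithm A$_\varepsilon$ has error $O(k^{-1})$. Under the strict complementarity assumption of Theorem 2, Algorithm A has error $O(k^{-5})$.

## 6 Results and discussion

The size of the examples does not depend on $\delta$, so the smaller working set saves at most a constant factor of work per iteration. For $p=1$, it raises the number of iterations on them by a factor of order at least $\delta^{-\min\{1,\xi\}}$.

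The lower bounds concern Algorithm A in exact arithmetic, and are not bounds for all first-order methods. The examples depend on the parameters and are badly conditioned, and their size $m=\lceil3200/\beta^2\rceil+4$ has not been optimized. They therefore do not conflict with the numerical results in [4]. We leave open the smallest dimension in which the bounds are attained, and whether they are attained when $J$ is empty.
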